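# Sharp Convergence Rates of Rotation-based Matrix Optimizers: Dimension, Stability Constant, and Matching Lower Bounds for SOAP

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the nuclear-norm convergence rate of generalized SOAP depends on the shape $m\times n$ of the parameter and on the stability constant $\varepsilon$. Let $r=\min\{m,n\}$, let $\sigma^2$ bound the noise variance, and let $\rho\propto K^{-1/4}$ be the usual rate of SGD. Sun, Li, and Lin (2026) proved the rate $O((\sqrt{m+n}+\sigma/\sqrt\varepsilon)\rho)$. For the same algorithm and assumptions, we reduce the leading factor to $(r^2+r\sigma^2/\varepsilon)^{1/4}$, which gives the minimax rate $O(\sqrt r\rho)$ at $\varepsilon=\sigma^2/r$. When each rotation is chosen before the current gradient is seen, as in the original SOAP, a different tuning gives the leading factor $(rmn)^{1/4}$, however small $\varepsilon$ is. We prove matching lower bounds for both classes of rotations. They hold for every step size and momentum parameter, provided that the horizon is large and $\varepsilon\le\sigma^2/\max\{r,C_0\}$ for a universal constant $C_0$. We also obtain the rate $O(\sqrt r\rho)$ for truncated SPlus, including its averaged output.

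## 1 Introduction

Optimizers that use the matrix structure of network weights are now serious alternatives to Adam (Kingma and Ba, 2015) for training large models. One family changes basis on both sides of a weight matrix, normalizes the momentum entrywise, and changes back. It includes SOAP (Vyas et al., 2025), Conda (Wang et al., 2025), and SPlus (Frans et al., 2025).

Sun, Li, and Lin (2026) analyzed this family for arbitrary orthogonal rotations. Their main theorem gives the dimension factor $\sqrt{m+n}$ when $\varepsilon$ is of order $\sigma^2/(m+n)$. For smaller $\varepsilon$, the factor grows like $\sigma/\sqrt\varepsilon$ unless the second moments are assumed to stay large. This leaves two questions. Is the larger matrix dimension needed? Is the deterioration at small $\varepsilon$ caused by the algorithm or by its analysis?

### 1.1 Contributions

Write $\mathcal E_K=\frac1K\sum_{k=1}^K\mathbb E\|\nabla f(X_k)\|_*$. For large $K$, let $\rho=(\sigma^2L\Delta/K)^{1/4}$, where $L$ is the smoothness constant and $\Delta$ bounds the initial gap.

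1. For generalized SOAP with arbitrary rotations, and hence for SOAP, Conda, and Adam, Theorem 1 gives
$$\mathcal E_K\le 4\Big(r^2+\frac{r\sigma^2}{\varepsilon}\Big)^{1/4}\rho+\frac{14\rho^2}{\sqrt\varepsilon}.$$
The larger dimension does not appear.

2. For rotations determined by the past, Theorem 2 gives the leading term $O((rmn)^{1/4}\rho)$, independently of $\varepsilon$. Its finite-horizon bound depends on $1/\varepsilon$ only logarithmically. The condition is that momentum is not carried across a change of basis.

3. Theorem 4 shows that both leading terms are tight up to universal constants. If momentum is carried across changes of basis, the factor $\varepsilon^{-1/4}$ is unavoidable even for rotations determined by the past. This includes the original SOAP with worst-case choices of eigenbases.

4. For truncated SPlus, Theorem 3 gives $O(\sqrt r\rho)$ with a truncation level that tends to zero with $K$. It also covers the averaged output, which Sun et al. (2026) left open.

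**Table 1.** Leading coefficient of $\rho$ as $K\to\infty$, up to constants. The last two columns are tight under the conditions of Theorem 4.

| $\varepsilon$ | Sun et al., Theorem 1 | Arbitrary rotations | Rotations determined by the past |
|---|---|---|---|
| $\sigma^2/r$ | not covered | $\sqrt r$ | $\sqrt r$ |
| $\sigma^2/(m+n)$ | $\sqrt{m+n}$ | $(mn)^{1/4}$ | $(mn)^{1/4}$ |
| $\sigma^2/(mn)$ | $\sqrt{mn}$ | $(rmn)^{1/4}$ | $(rmn)^{1/4}$ |
| below $\sigma^2/(mn)$ | $\sigma/\sqrt\varepsilon$ | $(r\sigma^2/\varepsilon)^{1/4}$ | $(rmn)^{1/4}$ |

### 1.2 Problem Settings, Notations, and Assumptions

We minimize $f:\mathbb R^{m\times n}\to\mathbb R$ from a point $X_1$ with $f(X_1)-\inf f\le\Delta$, where $\Delta>0$. At step $k$ an oracle returns $G_k$. Let $\mathcal F_k$ be the history through step $k$, and put $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_{k-1}]$. The following assumptions are those of Sun et al. (2026) and hold throughout.

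**Assumption 1.** $\|\nabla f(X)-\nabla f(Y)\|_F\le L\|X-Y\|_F$ for all $X,Y$.

**Assumption 2.** $\mathbb E_kG_k=\nabla f(X_k)$.

**Assumption 3.** $\mathbb E_k\|G_k-\nabla f(X_k)\|_F^2\le\sigma^2$.

An *instance* is a function, starting point, and oracle with these properties. Transposing if necessary, we take $r=m\le n$. Fix any $\hat\sigma^2\ge\max\{\sigma^2,L\Delta/K\}$ and define
$$\rho=(\hat\sigma^2L\Delta/K)^{1/4}\le\hat\sigma .$$
Statements about large $K$ use $\hat\sigma=\sigma>0$.

Squares, roots, quotients, absolute values, and maxima of matrices are entrywise. For entrywise positive $D$, put $\|A\|_D^2=\sum_{i,j}A_{ij}^2/D_{ij}$. The $i$-th row of $A_k$ is $A_{k,i,:}$, and $|\cdot|$ denotes the Euclidean norm of a vector.

### 1.3 Related Work

Li and Lin (2026) obtained the factor $\sqrt{mn}$ for SOAP, and Sun et al. (2026) reduced it to $\sqrt{m+n}$. Both build on the AdamW analysis of Li, Dong, and Lin (2025). The factor $\sqrt{m+n}$ also appears for Shampoo (Li, Dong, and Lin, 2026). Our Lemma 1 is essentially due to Sun et al., and Lemmas 2 and 3 are one-sided versions of their trace control. An intermediate inequality in their proof already has leading order $\varepsilon^{-1/4}$, with $m+n$ where we have $r$. Our main new arguments are those for Theorems 2 and 4. The former uses the surrogate-denominator and logarithmic-sum techniques of Ward et al. (2019) and Défossez et al. (2022). Resets of SOAP's state have been tested empirically by Topollai and Choromanska (2026).

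Arjevani et al. (2023) proved the Euclidean minimax lower bound. Hübler et al. (2026) and Zhang and Lin (2026) give nuclear-norm lower bounds in the geometry of Muon. Jiang et al. (2024) give $\ell_1$ lower bounds for AdaGrad. Kim and Fan (2026) show that a shared $\varepsilon$ limits Adam under heavy-tailed noise. They use a one-sided Huber function, as two of our instances do, in a dimension that grows with the horizon. Exploiting variable effective step sizes goes back to Reddi et al. (2018), and fitting a function to a nonconvergent momentum trajectory appears in Goujaud et al. (2023). We know of no earlier lower bound for SOAP that is sharp jointly in $m$, $n$, and $\varepsilon$.

## 2 Rotation-based Matrix Optimizers

We use the framework of Sun et al. (2026). Put $\alpha=1-\theta$ and $\nu=1-\beta$.

> **Algorithm 1.** Set $M_0=0$. For $k=1,\dots,K$:
>
> 1. Receive $G_k$ and set $M_k=\theta M_{k-1}+\alpha G_k$.
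> 2. Choose orthogonal $P_k,Q_k$. Set $G_k'=P_k^\top G_kQ_k$ and $M_k'=P_k^\top M_kQ_k$.
> 3. Form a positive normalizer $D_k$. Set $\Phi_k=M_k'/D_k$ and $X_{k+1}=X_k-\eta P_k\Phi_kQ_k^\top$.

*Arbitrary* rotations are $\mathcal F_k$-measurable, and *predictable* rotations are $\mathcal F_{k-1}$-measurable. The rotated true gradient is $A_k=P_k^\top\nabla f(X_k)Q_k$.

### 2.1 SOAP, Conda, and Adam

*Generalized SOAP* uses
$$V_0=0,\qquad V_k=\beta V_{k-1}+\nu(G_k')^2,\qquad D_k=\sqrt{V_k+\varepsilon}.$$
The original SOAP refreshes $P_k,Q_k$ every $T$ steps to eigenbases of the moving averages of $G_tG_t^\top$ and $G_t^\top G_t$ over $t<k$. These rotations are predictable. Conda takes $Q_k=I$ and the left singular vectors of $M_k$ as $P_k$, which is not predictable. Adam takes both rotations to be the identity.

### 2.2 SPlus

*Truncated SPlus* uses $D_k=\max\{|M_k'|,\delta\}$. Its averaged output is defined by $\bar X_1=X_1$ and $\bar X_{k+1}=(1-\kappa)\bar X_k+\kappa X_{k+1}$, where $\kappa\in(0,1]$.

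## 3 Convergence Analysis

### 3.1 The Normalized Rotated Gradient

Given a lower bound $\delta>0$ on all entries of all $D_k$, Sun et al. (2026) choose
$$\alpha=\sqrt{\frac{L\Delta}{K\hat\sigma^2}},\qquad \eta=\frac{\alpha\delta}{2L}.\tag{1}$$

**Lemma 1.** *If $D_k\ge\delta$ entrywise and (1) holds, then Algorithm 1 satisfies*
$$\frac1K\sum_k\mathbb E\Big[\|A_k\|_{D_k}^2+\tfrac14\|M_k'\|_{D_k}^2\Big]\le\frac{7\rho^2}{\delta},\qquad \frac1K\sum_k\mathbb E\|M_k-\nabla f(X_k)\|_F^2\le10\rho^2 .$$

### 3.2 One-Sided Trace Control

The nuclear norm is at most the sum of the row norms. It therefore suffices to control the normalizer along the $r$ rows.

**Lemma 2.** *Let $W_k$ be entrywise positive and let $b_{k,i}\ge\max_jW_{k,i,j}$. Define*
$$\mathcal S=\frac1K\sum_k\mathbb E\|A_k\|_{W_k}^2,\qquad \mathcal T=\frac1K\sum_{k,i}\mathbb E\,b_{k,i},\qquad \mathcal R=\frac1K\sum_{k,i}\mathbb E|A_{k,i,:}|.$$
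*Then $\mathcal E_K\le\mathcal R\le\sqrt{\mathcal S\mathcal T}$.*

### 3.3 Algorithms with EMA-based Normalizers

The next lemma uses only the recursion for $V_k$, so it also applies when the momentum is restarted.

**Lemma 3.** *For generalized SOAP with $0<\beta<1$, take $W_k=D_k$. If the rotations are predictable, one may instead take $W_k=(\mathbb E_kD_k^2)^{1/2}$. In both cases,*
$$\mathcal E_K\le\sqrt2\,\big(r(r\varepsilon+\sigma^2)\big)^{1/4}\sqrt{\mathcal S}+2\mathcal S.$$

#### 3.3.1 Arbitrary Rotations

**Theorem 1.** *Let $\varepsilon>0$ and $0<\beta<1$. Suppose $D_k\ge\delta$ entrywise, which always holds for $\delta=\sqrt\varepsilon$. With the tuning (1), generalized SOAP with arbitrary rotations satisfies*
$$\mathcal E_K\le4\left(\frac{r(r\varepsilon+\sigma^2)}{\delta^2}\right)^{1/4}\rho+\frac{14\rho^2}{\delta}.$$
*In particular, $\mathcal E_K\le19\sqrt r\,\rho$ whenever $\delta^2=\varepsilon\ge\hat\sigma^2/r$.*

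Theorem 1 implies the main theorem of Sun et al., including its constants. Their condition $\varepsilon\le\hat\sigma^2/(m+n)$ gives $r(r\varepsilon+\sigma^2)\le(m+n)\hat\sigma^2$. The AM–GM inequality and $\rho\le\hat\sigma$ then bound our right side by $(2\sqrt{m+n}+16\hat\sigma/\delta)\rho$.

The rate $\sqrt r\rho$, which SGD also attains, is minimax optimal for sufficiently wide matrices (Appendix D.4).

#### 3.3.2 Predictable Rotations

Partition the iterations deterministically into consecutive *epochs*. We say that generalized SOAP runs *in epochs* if its rotations are predictable and constant within each epoch, and $M_{k-1}$ is replaced by zero at the first step of each epoch. The second moment $V_k$ is never reset. This covers three cases:

- unmodified SOAP, or any predictable rotations, with $\theta=0$;
- unmodified Adam with any $\theta$;
- SOAP with any $\theta$ and $T$, if the momentum is cleared at each refresh.

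**Theorem 2.** *Let $0<\varepsilon\le\sigma^2/r$ and $\theta\in[0,1)$. Put $\bar\sigma^2=\sigma^2+4L\Delta$ and $\Lambda=\ln(e+K^2\bar\sigma^2/\varepsilon)$. Choose*
$$\eta=\sqrt{\frac{\Delta}{mnLK}},\qquad\beta=1-\frac\Lambda K,$$
*and suppose $\beta\ge\max\{1/2,\sqrt\theta\}$. Then generalized SOAP run in epochs satisfies $\mathcal E_K\le2(r\sigma^2)^{1/4}\sqrt S+2S$, where*
$$S=\frac{62}{\alpha^2}\sqrt{\frac{mnL\Delta}{K}}+\frac{576\,mn}{\alpha^4}\,\chi,\qquad \chi=\min\left\{\bar\sigma\sqrt{\frac\Lambda K},\ \frac{\bar\sigma^2\Lambda}{K\sqrt\varepsilon}\right\}.$$

The first entry of the minimum gives a bound of order $(\Lambda/K)^{1/4}$, in which $\varepsilon$ appears only inside the logarithm. The second gives $\chi=o(K^{-1/2})$ for each fixed $\varepsilon$. Hence
$$\limsup_{K\to\infty}\frac{\mathcal E_K}{\rho}\le\frac{16}{1-\theta}\,(rmn)^{1/4}.\tag{2}$$

### 3.4 Algorithms with Instantaneous Normalizers

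**Theorem 3.** *For any $\delta>0$, truncated SPlus with arbitrary rotations and the tuning (1) satisfies*
$$\mathcal E_K\le3\sqrt r\rho+\frac{11\rho^2}\delta,\qquad \frac1K\sum_k\mathbb E\|\nabla f(\bar X_k)\|_*\le3\Big(1+\frac\alpha\kappa\Big)\sqrt r\rho+\frac{11\rho^2}\delta .$$

Both bounds are $O(\sqrt r\rho)$ when $\delta\ge\rho/\sqrt r$ and $\kappa\ge\alpha$.

## 4 Matching Lower Bounds

**Theorem 4.** *There are universal constants $c,C_0>0$ with the following property. Fix $m,n$ with $\max\{m,n\}\ge16$, fix $L,\Delta,\sigma>0$, and let $0<\varepsilon\le\sigma^2/\max\{r,C_0\}$. Let $K$ be sufficiently large in terms of these quantities. Then the following hold for generalized SOAP with any $\eta>0$, $\theta\in[0,1)$, and $\beta\in[1/2,1-1/K]$.*

*(a) Some instance and rotations give*
$$\mathcal E_K\ge c\,(r\sigma^2/\varepsilon)^{1/4}\rho .$$
*If $\theta\ge K^{-1/5}$, the rotations can be predictable.*

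*(b) Some instance and predictable rotations give*
$$\mathcal E_K\ge c\,\big(r\min\{mn,\sigma^2/\varepsilon\}\big)^{1/4}\rho .$$

*(c) Suppose $r\ge4$. The predictable rotations in (a), and those in (b) with $mn$ replaced by $r^2$, can be valid eigenbases for the original SOAP with $T=1$ and Gram averages initialized at zero.*

Some upper restriction on $\beta$ is necessary, because $\beta\to1$ turns the method into momentum SGD.

Combining Theorems 1 and 4 with (2) at $\theta=0$ determines the optimally tuned worst-case rate.

**Corollary 1.** *Under the conditions of Theorem 4, with $(\eta,\theta,\beta)$ ranging as stated there,*
$$\inf_{\eta,\theta,\beta}\ \sup_{\text{instances, rotations}}\mathcal E_K=\begin{cases}\Theta\big((r\sigma^2/\varepsilon)^{1/4}\rho\big)&\text{for arbitrary rotations},\\[2pt] \Theta\big((r\min\{mn,\sigma^2/\varepsilon\})^{1/4}\rho\big)&\text{for predictable rotations}.\end{cases}$$

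**Design of the hard instances.** We embed a three-dimensional problem so that its gradient norm is repeated in $\Theta(r)$ singular values. Noise of size $a\asymp\sigma/\sqrt r$ makes two normalizers large, while the third can stay near $\sqrt\varepsilon$. The rotation decides which direction receives which normalizer.

For $\theta\ge1/2$, three instances show that driving the three-dimensional gradient well below $\gamma$ requires
$$\eta\gtrsim\frac{a\Delta}{r\gamma^2K},\qquad \eta L\lesssim\alpha\sqrt\varepsilon,\qquad \alpha a^3\lesssim\gamma^2\sqrt\varepsilon .$$
If the first condition fails, descent is too slow. If the second fails, momentum gained on downhill stretches carries the iterate over uphill stretches indefinitely. If the third fails, the rotation converts noise stored in the momentum into uphill motion. Together they force $\gamma^4\gtrsim a^4L\Delta/(r\varepsilon K)$. A fourth instance handles predictable rotations with almost no momentum. Appendix D gives the proofs.

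## 5 Conclusion

The worst-case rate of generalized SOAP is governed by $\min\{m,n\}$ and $\sigma^2/\varepsilon$. Its polynomial sensitivity to $\varepsilon$ is a real feature of the algorithm. That sensitivity disappears below $\varepsilon=\sigma^2/(mn)$ when rotations are predictable and momentum stays in the basis in which it was accumulated.

**Limitations.** The tunings use problem parameters, and Theorem 2 needs a long second-moment memory. Tightness concerns the leading term in $K$, and the constants are not optimized: our proof takes $C_0=8\cdot10^6$. The hard oracles have bounded noise, but its direction may depend on the step or the iterate. Theorem 4(c) uses the freedom to choose a basis within a repeated eigenspace. We do not claim that the $\varepsilon$-dependence is tight for Adam or Conda individually.

## A Proofs for the General Framework

Since the normalizers are bounded below, induction shows that all iterates and gradients have finite second moments. Smoothness gives $\|\nabla f(X_1)\|_F^2\le2L\Delta$.

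**Proof of Lemma 1.** We follow Sun et al. (2026). Put $e_k=\|M_k-\nabla f(X_k)\|_F^2$ and $u_k=\|M_k'\|_{D_k}^2$. Then
$$\|X_{k+1}-X_k\|_F^2\le\eta^2u_k/\delta.\tag{3}$$
We have $2\langle A_k,\Phi_k\rangle=\|A_k\|_{D_k}^2+u_k-\|A_k-M_k'\|_{D_k}^2$ and $\eta\le\delta/(2L)$. Smoothness therefore gives
$$f(X_{k+1})\le f(X_k)-\frac\eta2\|A_k\|_{D_k}^2-\frac\eta4u_k+\frac\eta{2\delta}e_k.\tag{4}$$

For $k\ge2$, the error $M_k-\nabla f(X_k)$ equals
$$\theta\big(M_{k-1}-\nabla f(X_{k-1})\big)+\theta\big(\nabla f(X_{k-1})-\nabla f(X_k)\big)+\alpha\big(G_k-\nabla f(X_k)\big).$$
The last term is conditionally centered. Using $|\theta x+y|^2\le\theta|x|^2+|y|^2/\alpha$, (1), and (3), we get
$$\mathbb Ee_k\le\theta\,\mathbb Ee_{k-1}+\frac{\alpha\delta}4\mathbb Eu_{k-1}+\alpha^2\sigma^2 .$$
Also $\mathbb Ee_1\le2L\Delta+\alpha^2\sigma^2$. Since $L\Delta/\alpha=K\alpha\hat\sigma^2=K\rho^2$, summation gives
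$$\sum_k\mathbb Ee_k\le3K\rho^2+\frac\delta4\sum_k\mathbb Eu_k.\tag{5}$$
Sum (4), insert (5), and use $2\Delta/\eta=4K\rho^2/\delta$. This proves the first claim. Substituting that claim into (5) proves the second. ∎

**Proof of Lemma 2.** Writing $A_k$ as the sum of its rows gives $\|\nabla f(X_k)\|_*=\|A_k\|_*\le\sum_i|A_{k,i,:}|$. Moreover,
$$\sum_i\frac{|A_{k,i,:}|^2}{b_{k,i}}\le\|A_k\|_{W_k}^2.\tag{6}$$
Apply Cauchy–Schwarz jointly over $k$, $i$, and the probability space. ∎

## B Proofs for SOAP

**Proof of Lemma 3.** Let $\Xi_k=G_k'-A_k$ and $z_{k,i}=|\Xi_{k,i,:}|^2+\mathbb E_k|\Xi_{k,i,:}|^2$. Orthogonal invariance gives $\sum_i\mathbb Ez_{k,i}\le2\sigma^2$. Define positive numbers $q_{k,i}$ and $b_{k,i}$ by
$$q_{k,i}^2=\varepsilon+2\nu\sum_{t\le k}\beta^{k-t}z_{t,i},\qquad b_{k,i}^2=q_{k,i}^2+2\nu\sum_{t\le k}\beta^{k-t}|A_{t,i,:}|^2 .$$
Because $(G_t')^2\le2A_t^2+2\Xi_t^2$, we have $b_{k,i}\ge\max_jW_{k,i,j}$ for either choice of $W_k$.

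For $t\le k$ we have $b_{k,i}^2\ge\beta^{k-t}b_{t,i}^2$. Thus
$$b_{k,i}-q_{k,i}\le\frac{b_{k,i}^2-q_{k,i}^2}{b_{k,i}}\le2\nu\sum_{t\le k}\beta^{(k-t)/2}\frac{|A_{t,i,:}|^2}{b_{t,i}}.$$
Cauchy–Schwarz gives $\sum_i\mathbb Eq_{k,i}\le\sqrt{r(r\varepsilon+4\sigma^2)}$. Sum over $k$ and $i$, using (6) and $\nu/(1-\sqrt\beta)\le2$, to obtain
$$\mathcal T\le2\sqrt{r(r\varepsilon+\sigma^2)}+4\mathcal S.$$
Lemma 2 completes the proof. ∎

**Proof of Theorem 1.** Insert $\mathcal S\le7\rho^2/\delta$ from Lemma 1 into Lemma 3. The special case follows from $\rho\le\hat\sigma$ and $4\cdot2^{1/4}+14<19$. ∎

**Proof of Theorem 2.** By Lemma 3 and $r\varepsilon\le\sigma^2$, it suffices to show $\mathcal S\le S$ for $W_k=(\mathbb E_kD_k^2)^{1/2}$.

Write $t\preceq k$ when $t\le k$ and both steps lie in the same epoch. Put $Z_k=\|G_k'/D_k\|_F$ and $\vartheta=\sqrt\theta$, so that $1-\vartheta\ge\alpha/2$. Since $D_k^2\ge\beta^{k-t}D_t^2$ and $\theta/\beta\le\vartheta$,
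$$\theta^{k-t}\|G_t'/D_k\|_F^{\,i}\le\vartheta^{k-t}Z_t^{\,i}\qquad(i=1,2).\tag{7}$$
Within an epoch, $\Phi_k=\alpha\sum_{t\preceq k}\theta^{k-t}G_t'/D_k$. By (7) and Young's convolution inequality,
$$\max_k\|\Phi_k\|_F\le2\max_kZ_k,\qquad\sum_k\|\Phi_k\|_F^2\le4\sum_kZ_k^2.\tag{8}$$

*Step 1: size of the updates.* We have $Z_k^2\le mn/\nu\le mnK$. By (8), almost surely,
$$\|\nabla f(X_{k+1})-\nabla f(X_k)\|_F\le2\sqrt{L\Delta}.\tag{9}$$
Hence $\|\nabla f(X_k)\|_F\le2K\sqrt{L\Delta}$ for $k\le K$, and each entry of $V_K$ has mean at most $K^2\bar\sigma^2$. Entrywise, with $D_0^2=\varepsilon$,
$$\frac{\nu(G_k')^2}{D_k^2}\le1-\frac{\beta D_{k-1}^2}{D_k^2}\le\ln\frac{D_k^2}{D_{k-1}^2}+2\nu,$$
where we used $\ln(1/\beta)\le2\nu$. Telescoping and Jensen's inequality yield
$$\sum_k\mathbb EZ_k^2\le mn(\Lambda/\nu+2K)=3mnK.\tag{10}$$

*Step 2: correlation with the normalizer.* Fix $t\preceq k$, put $j=k-t$, and fix one matrix entry. Let $g$, $g_s$, and $D$ be that entry of $A_t$, $G_s'$, and $D_k$. Put $\tilde D=(\mathbb E_tD^2)^{1/2}$. Predictability gives $\mathbb E_tg_t=g$, so
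$$\mathbb E_t\frac{gg_t}{D}=\frac{g^2}{\tilde D}+\frac g{\tilde D}\,\mathbb E_t\Big[\frac{g_t}D(\tilde D-D)\Big]\ge\frac{g^2}{2\tilde D}-\frac{\mathbb E_t(D-\tilde D)^2}{2\tilde D}\,\mathbb E_t\frac{g_t^2}{D^2}.$$
Let $v$ be the variance of $D$ given $\mathcal F_{t-1}$. Then
$$\frac{\mathbb E_t(D-\tilde D)^2}{2\tilde D}=\tilde D-\mathbb E_tD\le\frac v{\tilde D}\le\min\{\sqrt v,\ v/\sqrt\varepsilon\}.$$

Given $\mathcal F_{t-1}$, the number $D$ is a $\sqrt\nu$-Lipschitz function of $(g_t,\dots,g_k)$. Compare it with its value at $(g,\dots,g)$. The rotation is constant on these steps, so Assumptions 2–3 and (9) give
$$v\le\nu\sum_{s=t}^k\mathbb E_t(g_s-g)^2\le\nu\sum_{s=t}^k\big(\sigma^2+4(s-t)^2L\Delta\big)\le\nu(j+1)^3\bar\sigma^2 .$$
The preceding minimum is therefore at most $(j+1)^3\chi$.

Sum over entries and over $t\preceq k$ with weights $\alpha\theta^{k-t}$. Among the nonnegative terms $g^2/(2\tilde D)$, keep those with $t=k$. By (7) and $\sum_{j\ge0}(j+1)^3\vartheta^j\le96/\alpha^4$,
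$$\sum_k\sum_{t\preceq k}\alpha\theta^{k-t}\,\mathbb E\langle A_t,G_t'/D_k\rangle\ge\frac{\alpha K}2\mathcal S-\frac{96\chi}{\alpha^3}\sum_k\mathbb EZ_k^2.\tag{11}$$

*Step 3: descent.* For $t\preceq k$ we have $\|A_k-A_t\|_F\le L\eta\sum_{s=t}^{k-1}\|\Phi_s\|_F$. Replacing $A_t$ by $A_k$ turns the left side of (11) into $\sum_k\mathbb E\langle A_k,\Phi_k\rangle$. By (7), (8), and Cauchy–Schwarz, the change is at most
$$\alpha L\eta\sum_{j\ge1}\vartheta^j\sum_{i=1}^j\mathbb E\sum_{k>j}Z_{k-j}\|\Phi_{k-i}\|_F\le\frac{8L\eta}\alpha\sum_k\mathbb EZ_k^2 .$$
Smoothness and (8) give $\sum_k\mathbb E\langle A_k,\Phi_k\rangle\le\Delta/\eta+2L\eta\sum_k\mathbb EZ_k^2$. Together with (10) and (11), this yields
$$\frac\alpha2\mathcal S\le\frac\Delta{\eta K}+3mn\Big(\frac{10L\eta}\alpha+\frac{96\chi}{\alpha^3}\Big).$$
Substituting $\eta$ proves $\mathcal S\le S$. ∎

## C Proofs for SPlus

**Proof of Theorem 3.** Apply Lemma 2 with $W_k=D_k$ and $b_{k,i}=\delta+|M'_{k,i,:}|$. The triangle inequality and Lemma 1 give $\mathcal T\le r\delta+\mathcal R+\sqrt{10r}\rho$. Put $x=\sqrt r\rho$ and $y=\rho^2/\delta$. Since $\mathcal S\le7y$,
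$$\mathcal R^2\le7y\mathcal R+7x^2+7\sqrt{10}\,xy\le7y\mathcal R+(3x+4y)^2 .$$
Hence $\mathcal E_K\le\mathcal R\le3x+11y$.

For the averaged output,
$$X_{k+1}-\bar X_{k+1}=(1-\kappa)\big[(X_k-\bar X_k)+(X_{k+1}-X_k)\big].$$
Young's convolution inequality, (3), and Lemma 1 imply
$$\frac1K\sum_k\mathbb E\|X_k-\bar X_k\|_F^2\le\frac{28\eta^2\rho^2}{\kappa^2\delta^2}=\frac{7\alpha^2\rho^2}{\kappa^2L^2}.$$
Finally, use $\|\nabla f(\bar X_k)-\nabla f(X_k)\|_*\le\sqrt rL\|\bar X_k-X_k\|_F$. ∎

## D Proofs of the Lower Bounds

### D.1 Reduction to Three Dimensions

Take $C_0=8\cdot10^6$. Let $p$ be the largest power of two not exceeding $\min\{r,\max\{r,C_0\}/(2\cdot10^6)\}$. Set
$$\delta=\sqrt\varepsilon,\qquad a^2=\frac{\sigma^2}{2p},\qquad\Delta_0=\frac\Delta p .$$
Then $r/(4\cdot10^6)\le p\le n/4$ and $a\ge1000\delta$.

We need an integer $w\ge1$ and a linear map $J:\mathbb R^3\to\mathbb R^{m\times n}$ with three properties.

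1. $J(\mathbf x)$ has $p$ singular values equal to $|\mathbf x|$, and its other singular values are zero.
2. $J(\mathbf e_1),J(\mathbf e_2),J(\mathbf e_3)$ have disjoint supports. Their nonzero entries have absolute values $1$, $1$, and $w^{-1/2}$, respectively.
3. For every $U\in O(3)$ there are orthogonal $P,Q$ such that $P^\top J(\mathbf x)Q=J(U^\top\mathbf x)$ for all $\mathbf x$.

We give two such maps. In both, matrices are padded with zeros and rotations with identity blocks.

*Row embedding.* Let $w$ be the largest power of two not exceeding $n/2$. Let $H$ consist of $p$ rows of an orthonormal Hadamard matrix of order $w$. Put $B=\operatorname{diag}(I_p,I_p,H)$, so that $BB^\top=I$, and define $J(\mathbf x)=(\mathbf x^\top\otimes I_p)B$. Properties 1 and 2 are immediate. Property 3 holds with $P=I$ and $Q=B^\top(U\otimes I_p)B+I-B^\top B$. Here $pw=\Theta(mn)$.

*Quaternion embedding.* If $r\ge4$, then $p\ge4$. Put $w=p/4$, and let $H$ be the symmetric orthonormal Sylvester–Hadamard matrix of order $w$. Let $E_1,E_2,E_3$ be the real $4\times4$ matrices of left multiplication by the imaginary quaternion units. They are anticommuting, skew-symmetric signed permutation matrices with disjoint supports. Define
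$$J(\mathbf x)=x_1E_1\otimes I_w+x_2E_2\otimes I_w+x_3E_3\otimes H .$$
Property 2 is immediate. Skew-symmetry and the identity $J(\mathbf x)J(\mathbf u)+J(\mathbf u)J(\mathbf x)=-2\langle\mathbf x,\mathbf u\rangle I_p$ give Property 1. For a unit vector $\mathbf u$, the same identity gives
$$J(\mathbf u)J(\mathbf x)J(\mathbf u)=J(\mathbf x-2\langle\mathbf u,\mathbf x\rangle\mathbf u).$$
Reflections generate $O(3)$, so Property 3 follows. Here $pw=\Theta(r^2)$.

In this second embedding, both Gram matrices of every $J(\mathbf x)$ are multiples of $\operatorname{diag}(I_p,0)$. All the rotations just constructed are therefore eigenbases of SOAP's Gram averages.

*The reduced method.* Consider an $L$-smooth function $\phi$ on $\mathbb R^3$ with initial gap at most $\Delta_0$. Suppose its stochastic gradients $\mathbf g_k$ are unbiased with variance at most $2a^2$. Define
$$f(X)=p\,\phi(J^*X/p),\qquad X_1=J(\mathbf x_1),\qquad G_k=J(\mathbf g_k),$$
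where $J^*$ is the adjoint. Since $J/\sqrt p$ is an isometry, this is an instance with parameters $L,\Delta,\sigma$.

By Properties 2 and 3, generalized SOAP produces $X_k=J(\mathbf x_k)$, where
$$\mathbf m_k=\theta\mathbf m_{k-1}+\alpha\mathbf g_k,\qquad\mathbf v_k=\beta\mathbf v_{k-1}+\nu(U_k^\top\mathbf g_k)^2,$$
$$\mathbf x_{k+1}=\mathbf x_k-\eta U_k\frac{U_k^\top\mathbf m_k}{\sqrt{\varepsilon+(v_{k,1},\,v_{k,2},\,v_{k,3}/w)}} .$$
We may choose the matrices $U_k\in O(3)$ freely. By Property 1,
$$\mathcal E_K=p\,\mathcal G_K,\qquad\text{where }\mathcal G_K=\frac1K\sum_k\mathbb E|\nabla\phi(\mathbf x_k)|.\tag{12}$$

*Slow and fast slots.* Call the column positions of $U_k$ *slots*. In every construction there is a deterministic unit vector $\mathbf c_k$ with $|\langle\mathbf g_k,\mathbf c_k\rangle|=a$. We put it in slot 1 for odd $k$ and in slot 2 for even $k$. The other of these two slots is *slow*, with normalizer $s_k$. Slot 3 is *fast*, with normalizer $d_k$.

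The slow slot received an input of size $a$ at steps $k-1,k-3,\dots$. Since $\beta\ge1/2$, this gives $s_k^2\ge a^2(1-\beta^{k-1})/3$. Put $k_0=\lceil K/2\rceil+1$. Using $\beta\le1-1/K$, we obtain
$$s_k\ge a\sqrt{\frac{k-1}{6K}}\quad(k\le K),\qquad s_k\ge\frac a4\quad(k\ge k_0).\tag{13}$$

### D.2 Four Instances

In this subsection $\gamma>0$ and $K$ satisfy
$$\gamma\le\delta/20,\qquad\gamma^2\le L\Delta_0/48,\qquad K\ge a/\delta.\tag{14}$$
In particular, $K\ge1000$. Define
$$\lambda=\frac\gamma L,\qquad\eta_0=\frac{a\Delta_0}{12\gamma^2K},\qquad\delta_w^2=\varepsilon+\frac{a^2}w .$$
Let $\varphi(0)=0$ and $\varphi'(y)=\min\{\gamma,\max\{Ly,0\}\}$. We write $y_k$ for the first coordinate of $\mathbf x_k$. The variables $\xi_k,\xi_k'$ are independent uniform signs.

**Lemma 4 (small steps).** *If $\eta\le\eta_0$, some instance with deterministic rotations has $\mathcal G_K=\gamma$.*

*Proof.* Let $\phi$ be $\varphi$ applied to the first coordinate, and start at $y_1=\Delta_0/\gamma$. The gap is at most $\Delta_0$. Use noise $a\xi_k\mathbf e_3$ and $\mathbf c_k=\mathbf e_3$, and keep $\mathbf e_1$ in the slow slot.

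The first coordinate of the momentum lies in $[0,\gamma]$. By (13) and (14), the total decrease of $y_k$ is at most
$$\eta\gamma\Big(\frac1\delta+\frac{2\sqrt6K}a\Big)\le\frac{6\eta\gamma K}a\le\frac{\Delta_0}{2\gamma}.$$
Thus $y_k\ge\Delta_0/(2\gamma)\ge\lambda$ throughout. ∎

**Lemma 5 (long momentum).** *If $\eta L\ge448\alpha\delta$, some instance with deterministic rotations has $\mathcal G_K\ge\gamma/3$.*

*Proof.* The function $\phi$ will depend only on the first coordinate $y$. We construct $F=-\partial\phi/\partial y$ so that it is $L$-Lipschitz and $|F|\le\gamma$.

Use noise $a\xi_k\mathbf e_3$ and $\mathbf c_k=\mathbf e_3$. At each step, $\mathbf e_1$ takes either the slow or the fast slot, and $\mathbf e_2$ takes the remaining one. The normalizers and $y_k$ are then deterministic, and $d_k\le2\delta$. Put
$$\mu_k=-\langle\mathbf m_k,\mathbf e_1\rangle=\theta\mu_{k-1}+\alpha F(y_k),\qquad h=\frac\eta{2\delta}.$$
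Then $|\mu_k|\le\gamma$ and $hL\ge224\alpha$. For $k\ge k_0$ and $\mu_k\ge0$, a fast step moves right by at least $h\mu_k$. By (13), a slow step moves right by at most $h\mu_k/112$.

*Initial phase.* Set $F(y)=\max\{0,\gamma+Ly\}$ for $y\le0$, and use slow steps before $k_0$. Temporarily extend $F$ by $\gamma$ on $y>0$. The iterates are nondecreasing, and $y_{k_0}$ is continuous in $y_1$. It equals $-\lambda$ if $y_1=-\lambda$ and is nonnegative if $y_1=0$. Choose $y_1\in[-\lambda,0]$ so that $y_{k_0}=0$. This trajectory does not use the temporary extension, which we now discard.

*Cycles.* A *notch* on an interval $[z_1,z_2]$ is the profile
$$F(y)=\max\big\{-\gamma,\ \gamma-L\min\{y-z_1,\ z_2-y\}\big\}.$$
A cycle starts at an iterate $z$ with nonnegative incoming momentum, where $F$ is already defined on $(-\infty,z]$ and $F(z)=\gamma$. The first cycle starts at $z=0$.

Set $F=\gamma$ on the *plateau* $[z,z+\lambda]$ and place a notch on $[z+\lambda,z+7\lambda]$. Take slow steps as long as they land in the plateau. Once the next slow step would leave it, take fast steps instead, until the first iterate $z'\ge z+7\lambda$. Place a notch on $[z+7\lambda,z']$ and start the next cycle at $z'$.

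We check that the cycle ends as described. Let $u\ge1$ be the number of plateau iterates, which is finite because the normalizers are bounded. Let $\mu$ be the momentum at the last of them. Momentum is nondecreasing on the plateau, and $u$ slow steps would have left it. Therefore
$$\mu\ge(1-\theta^u)\gamma\ge\frac\gamma2\min\{1,\alpha u\},\qquad uh\mu\ge112\lambda.$$
These inequalities imply
$$\mu^2\ge56\alpha\gamma\lambda/h.\tag{15}$$
If $\alpha u<1$, this follows by multiplying them. Otherwise, use $\mu^2\ge\gamma^2/4=\gamma\lambda L/4$ and $hL\ge224\alpha$.

Put $j_*=14\lambda/(h\mu)\le u/8$. Each update lowers the momentum by at most $2\alpha\gamma$. By (15), the momentum stays at least $\mu/2$ for the next $\lfloor j_*\rfloor$ updates. Hence $\lfloor j_*\rfloor+1$ fast steps would move right by more than $7\lambda$. The cycle therefore ends with positive momentum, and at most $u/8$ of its iterates lie off the plateau.

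*Gap and gradient.* Complete the cycle containing step $K$. To its right, decrease $F$ to zero with slope $-L$ and keep it zero.

In one cycle, the integrals of $F$ over the plateau, the first notch, and the second notch are $\gamma\lambda$, $-2\gamma\lambda$, and at most $\gamma\lambda$. A full cycle thus contributes at most zero, and a partial cycle at most $3\gamma\lambda$. The two end pieces contribute at most $\gamma\lambda$ together. So $\int_{y_1}^yF\le4\gamma\lambda\le\Delta_0$ for all $y\ge y_1$. Since $F\ge0$ to the left of $y_1$, the gap is at most $\Delta_0$.

Plateau iterates come first in each cycle. At least $8/9$ of the steps $k_0,\dots,K$ therefore have gradient norm $\gamma$. ∎

**Lemma 6 (noisy momentum).** *Let $b\in\{0,\delta\}$ and $\Omega=(\alpha^2b^2+\alpha\theta^2a^2/8)^{1/2}$. Suppose that*
$$\eta\ge\eta_0,\qquad\alpha\ge1/K,\qquad\Omega\ge288\gamma\sqrt{\delta/a}.$$
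*Then some instance and rotations have $\mathcal G_K\ge\gamma/70$. If $b=0$, the rotations are predictable.*

*Proof.* Let $\phi$ be $\varphi$ applied to the first coordinate, and start at the origin. Let $(\mathbf c_k,\mathbf c_k')$ alternate between $(\mathbf e_2,\mathbf e_3)$ and $(\mathbf e_3,\mathbf e_2)$. Use noise $a\xi_k\mathbf c_k+b\xi_k'\mathbf c_k'$. Before step $k_0$, put $\mathbf e_1$ in the slow slot and $\mathbf c_k'$ in the fast slot. Then $y_{k_0}=0$.

For $k\ge k_0$, let $\omega_k=\langle\mathbf m_k,\mathbf c_k'\rangle$. Choose $\psi_k\in(-\pi/2,\pi/2)$ with $\sin^2\psi_k=\delta/a$ and $\omega_k\sin\psi_k\ge0$. Use the directions
$$\text{slow: }\cos\psi_k\,\mathbf e_1+\sin\psi_k\,\mathbf c_k',\qquad\text{fast: }-\sin\psi_k\,\mathbf e_1+\cos\psi_k\,\mathbf c_k'.$$
If $b=0$, then $\omega_k=\theta\langle\mathbf m_{k-1},\mathbf c_k'\rangle$, so this choice is predictable.

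Every input to the fast slot has size at most $1.1\delta$, so $\delta\le d_k\le2\delta$. Also $\langle\mathbf m_k,\mathbf e_1\rangle\in[0,\gamma]$. By (13) and $a\ge1000\delta$,
$$\begin{aligned}\frac{y_{k+1}-y_k}\eta&=\omega_k\sin\psi_k\cos\psi_k\Big(\frac1{d_k}-\frac1{s_k}\Big)-\langle\mathbf m_k,\mathbf e_1\rangle\Big(\frac{\cos^2\psi_k}{s_k}+\frac{\sin^2\psi_k}{d_k}\Big)\\&\ge\frac{|\omega_k|}{3\sqrt{a\delta}}-\frac{5\gamma}a .\end{aligned}\tag{16}$$

The variable $\omega_k$ is a linear combination of independent signs with deterministic coefficients. Thus $\mathbb E\omega_k^4\le3(\mathbb E\omega_k^2)^2$. For $k\ge k_0$,
$$\mathbb E\omega_k^2\ge\alpha^2b^2+\alpha^2a^2\theta^2\,\frac{1-\theta^{4\lfloor k/2\rfloor}}{1-\theta^4}\ge\Omega^2,$$
because $1-\theta^4\le4\alpha$, $4\lfloor k/2\rfloor\ge K$, and $\theta^K\le1/2$. The Paley–Zygmund inequality gives $\Pr(|\omega_k|\ge\Omega/2)\ge3/16$.

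Fix $k\ge k_0+K/4$. The fraction of steps $t\in[k_0,k)$ with $|\omega_t|\ge\Omega/2$ lies in $[0,1]$ and has mean at least $3/16$. It is therefore at least $1/8$ with probability at least $1/14$. On this event, summing (16) gives
$$y_k\ge(k-k_0)\frac{\eta\gamma}a\ge\frac{\Delta_0}{48\gamma}\ge\lambda,$$
and the gradient norm is $\gamma$. There are at least $K/5$ such indices $k\le K$. ∎

**Lemma 7 (almost no momentum).** *Suppose $\theta\le40\gamma/a$, $\eta\ge\eta_0$, and $\eta L\ge5184\gamma^2\delta_w^2/a^3$. Then some instance with predictable rotations has $\mathcal G_K\ge\gamma/3$.*

*Proof.* Let $R$ be the norm of the first two coordinates, and take $\phi=\varphi(R)$. Its gradient is the projection of $L(x_1,x_2,0)$ onto the ball of radius $\gamma$, so it is $L$-smooth. Start at the origin.

Let $\mathbf n_k,\mathbf t_k$ be the radial and tangential unit vectors at $\mathbf x_k$ in this plane, using $\mathbf e_1,\mathbf e_2$ when $R_k=0$. Use noise $a\xi_k\mathbf e_3+a\xi_k'\mathbf t_k$ and $\mathbf c_k=\mathbf e_3$. Put $\mathbf n_k$ in the slow slot and $\mathbf t_k$ in the fast slot.

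Then $d_k\le\delta_w$ and $|\mathbf m_k|\le2a$. It follows that
$$|\langle\mathbf m_k,\mathbf n_k\rangle|\le\gamma+2\theta a\le81\gamma,\qquad|\langle\mathbf m_k,\mathbf t_k\rangle|\ge(1-3\theta)a\ge a/2 .$$
For $k\ge k_0$, the radial displacement is at most $\ell=324\eta\gamma/a$. The squared tangential displacement is at least $\eta^2a^2/(4\delta_w^2)\ge4\ell\lambda$. Therefore
$$R_{k+1}^2\ge\max\{R_k-\ell,0\}^2+4\ell\lambda\ge\min\{R_k,\lambda\}^2+2\ell\lambda .$$
The radius reaches $\lambda$ within $\lceil\lambda/(2\ell)\rceil$ steps after $k_0$ and then stays at least $\lambda$. By $\eta\ge\eta_0$ and (14), $\lambda/(2\ell)\le K/2592$. Hence at least $K/3$ iterates have gradient norm $\gamma$. ∎

### D.3 Proof of Theorem 4

Put $\delta_*=\delta$ for part (a) and $\delta_*=\delta_w$ for part (b). Choose
$$\gamma=\frac1{400}\Big(\frac{a^4L\Delta_0}{\delta_*^2K}\Big)^{1/4}.$$
This choice gives
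$$\eta_0L\ge2\cdot10^9\,\gamma^2\delta_*^2/a^3.\tag{17}$$
Here $\gamma\propto K^{-1/4}$ and $\eta_0\propto K^{-1/2}$. For sufficiently large $K$, independently of $\eta,\theta,\beta$, we therefore have (14), $\eta_0L/(448\delta)\ge1/K$, and $40\gamma/a\le K^{-1/5}$.

If $\eta\le\eta_0$, apply Lemma 4. If $\eta L\ge448\alpha\delta$, apply Lemma 5. Otherwise $\eta>\eta_0$ and $\alpha>\eta_0L/(448\delta)\ge1/K$. Note that $288\sqrt{\delta/a}<10$. Four cases remain.

- If $\theta\ge1/2$, take $b=0$. By (17), $\Omega^2\ge\alpha a^2/32\ge288^2\gamma^2\delta/a$, so Lemma 6 applies.
- If $40\gamma/a\le\theta<1/2$, take $b=0$. Then $\Omega\ge\theta a/4\ge10\gamma$, so Lemma 6 applies.
- If $\theta<40\gamma/a$ in part (a), take $b=\delta$. Then $\Omega\ge\delta/2\ge10\gamma$, so Lemma 6 applies.
- If $\theta<40\gamma/a$ in part (b), Lemma 7 applies by (17).

Only the third case uses rotations that are not predictable, and it is excluded when $\theta\ge K^{-1/5}$. In every case, (12) gives
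$$\mathcal E_K\ge\frac{p\gamma}{70}=\frac1{28000}\Big(\frac{p\sigma^2}{4\delta_*^2}\Big)^{1/4}\rho .$$
Since $p=\Theta(r)$, this proves (a). For (b), observe that
$$\frac{\sigma^2}{\delta_w^2}\ge\frac12\min\Big\{\frac{\sigma^2}\varepsilon,\ 2pw\Big\},$$
and use the row embedding, for which $pw=\Theta(mn)$. Using the quaternion embedding instead proves (c). ∎

### D.4 Minimax Optimality of $\sqrt r\rho$

Theorem 3 of Arjevani et al. (2023) has the following consequence, with a universal constant $c'>0$. For all $L,\Delta,\sigma>0$ and all sufficiently large $K$, there are a dimension $d$ and a distribution over instances on $\mathbb R^d$ such that every randomized first-order method satisfies
$$\mathbb E|\nabla\phi(\mathbf x_k)|\ge c'(\sigma^2L\Delta/K)^{1/4}\qquad\text{for all }k\le K.$$

Draw $r$ independent instances with parameters $L$, $\Delta/r$, and $\sigma^2/r$. For $n\ge rd$, let the $i$-th instance act on row $i$ and the $i$-th block of $d$ columns, and let $f$ be their sum. This is an instance with parameters $L,\Delta,\sigma$.

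The rows of $\nabla f$ are orthogonal, so its nuclear norm is the sum of their norms. A method for $f$ induces a randomized method for each block by simulating the other blocks. Averaged over the draw, it therefore satisfies
$$\mathcal E_K\ge rc'\Big(\frac{\sigma^2L\Delta}{r^2K}\Big)^{1/4}=c'\sqrt r\,\rho .\qquad∎$$
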